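\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,latexsym,amsthm,geometry}

\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\Pp}{\mathbb{P}_{\rm prior}}
\newcommand{\Qm}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Reg}{\mathcal{R}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Bayes optimality of networks with dependent weights]{Neural Networks with Dependent Weights are Bayes-Optimal for Every Isotropic Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the infinite-width limit of deep neural networks with dependent and possibly heavy-tailed weights, whose prior was found in \cite{LAJLYC} and whose posterior was identified in \cite{AFT}. We prove that one fixed prior of this kind, for instance the horseshoe prior with the softplus or GELU activation, is universal. Let the target be any square-integrable, mean-square continuous random field whose law depends only on the inner products of the inputs. Then the posterior has asymptotically the same logarithmic loss per observation as the Bayes rule which knows that law. For uniformly distributed inputs, this holds whatever the relative growth of sample size and dimension. It holds uniformly over all inputs if the activation is generic, or if the target is a network with the same depth and activation. Universality fails when the L\'evy measure of the first hidden layer vanishes, and so in particular for the Gaussian process limit. The proofs rest on a representation of isotropic fields and on a central limit theorem for layers which have far fewer nodes than there are data.
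\end{abstract}

{\scriptsize
\noindent{\em Keywords }{ Bayesian Analysis; Deep Neural Networks; Gaussian Mixture; Isotropic Random Fields; Learning Curves; Stein Kernels}

\noindent{\em 2020 Mathematics Subject Classification }{ 60F05; 60G09; 62F15; 68T07}
}

\section{Introduction}

A Bayesian neural network predicts optimally when the unknown function is drawn from its own prior. In high dimension the data need not wash the prior out, and a prior which suits one kind of target may pay a fixed price per observation on another. This paper shows that infinitely wide networks with dependent weights escape this trade-off.

\paragraph{Overview.}
With independent Gaussian weights, a wide network converges to a Gaussian process, and Neal \cite{Neal} observed that this limit has no hidden features and has independent outputs. Lee et al.\ \cite{LAJLYC} gave each node a random variance, shared by its outgoing weights. They obtained as limit a Gaussian mixture, described by a constant $a^{(\ell)}$ and a L\'evy measure $\rho^{(\ell)}$ for each hidden layer. Apollonio, Franzina and Torrisi \cite{AFT} identified the posterior of this limit for a fixed dataset, and gave conditions for its random covariance matrix to be invertible; see \cite{LB} for shallow networks with stable weights. These results do not tell how well the posterior predicts, or which of these priors should be preferred.

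Two lines of research bear on such questions. In fixed dimension, heavy-tailed network priors attain nearly minimax rates \cite{ACE,CE}, up to constants which depend on the dimension. In high dimension, exact Bayes-optimal learning curves have been studied for generalized linear models \cite{BKMMZ} and for shallow networks \cite{CTB,NB}. There the learner is given the law of the target, so that each target comes with its own prior. Kernel methods, on the other hand, learn only polynomials of degree $k$ when the sample size lies between the powers $k$ and $k+1$ of the dimension \cite{GMMM}, even if the target depends on a single direction.

\paragraph{Our contribution.}
We call a random target isotropic if its law at finitely many inputs depends only on their Gram matrix. Subject to square integrability, this class contains the Gaussian processes with continuous inner-product kernels, the multi-index models with Gaussian directions, the nonlinear functions of Gaussian random polynomials, and all the networks with a Gaussian first layer, of any depth and of any fixed or infinite widths.

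Our main result, Theorem~\ref{thm:main}, states that a single network prior with $a^{(\ell)}=0$ is asymptotically Bayes-optimal for all the isotropic targets. The prior depends neither on the target nor on the sample size, and no relation between sample size and dimension is imposed. Thus the same posterior does as well as the correct Gaussian process on a Gaussian target, and finds the hidden features of a non-Gaussian one as soon as the data allow it. It also exploits any dependence among the outputs. We know of no earlier result of this kind.

Theorem~\ref{thm:all} removes every assumption on the distribution of the inputs. It shows in particular that, for any non-affine Lipschitz activation, dependent weights lose nothing per observation on data generated by the Gaussian process limit. Theorem~\ref{thm:conv} shows that the reverse exchange has a price: no network with $\rho^{(1)}=0$ is optimal even for a perceptron.

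The reason behind these results is that the prior pays for an architecture by the node, and not by the weight. With $d$ observations it can afford layers of $d/\log^2d$ nodes. The covariance matrix of such a layer has rank $o(d)$. Nevertheless, we prove that on any $d$ inputs the layer can replace an infinitely wide one (Proposition~\ref{prop:clt}). Unlike the quantitative limit theorems in \cite{BT,EMS,FHMNP}, this statement is uniform over all sets of $d$ inputs, in all dimensions, at a width much smaller than $d$. Its proof uses Stein kernels, following \cite{LNP,Mik}. The other ingredient is a representation of isotropic fields (Proposition~\ref{prop:rep}), which we derive from a theorem of Kallenberg \cite{K95}.

\paragraph{Plan of the paper.}
Section~\ref{sec:nn} describes the networks and the learning problem, and Section~\ref{sec:prel} collects preliminaries. Section~\ref{sec:main} states the optimality theorems and deduces them from three propositions. Two of these are proved in Section~\ref{sec:att}, and the representation is deferred to the Appendix. Section~\ref{sec:conv} contains the converse. Section~\ref{sec:ex} returns to the two models of \cite{AFT}.

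\section{Neural networks}\label{sec:nn}

We set $[n]:=\{1,\ldots,n\}$. We write $H:=\ell^2$, denote by $S$ its unit sphere, and regard each $\R^p$ as a subspace of $H$. The letters $C$ and $c$ stand for positive constants which do not depend on the sample size, the dimension or the inputs.

\subsection{Neural networks with dependent weights and their infinite-width limit}

Throughout the paper we fix the depth $L$, the number $m$ of outputs, constants $C_B,C_W>0$, and an activation function $\sigma$ which is Lipschitz continuous and not affine. The input dimension $p$ varies. The inputs have norm $\sqrt p$, and we divide them by $\sqrt p$, so that they become points of $S\cap\R^p$.

In the model of \cite{LAJLYC} the biases $B_h^{(\ell)}$ have law $\mathcal N(0,C_B)$, and the weights of the first layer have law $\mathcal N(0,C_W/p)$. The weight from the node $j$ of the hidden layer $\ell$ to the node $h$ of the next layer is $(V^{(\ell)}_{n_\ell,j})^{1/2}N_{hj}^{(\ell+1)}$, with $N_{hj}^{(\ell+1)}\sim\mathcal N(0,C_W)$ and variances $V^{(\ell)}_{n_\ell,j}$ identically distributed over $j$. All these variables are independent. Suppose that $\sum_{j\le n_\ell}V^{(\ell)}_{n_\ell,j}$ converges to the infinitely divisible law with drift $a^{(\ell)}$ and L\'evy measure $\rho^{(\ell)}$. By \cite[Theorem 16]{LAJLYC}, as the widths tend to infinity one after the other, the output converges in law to a field $G$. Given a random kernel $K^{(L+1)}$, the $m$ coordinates of $G$ are independent centered Gaussian fields with that covariance. Here $K^{(1)}(x,x')=C_B+C_W\langle x,x'\rangle$ and
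\begin{align}
K^{(\ell+1)}(x,x')=C_B&+C_Wa^{(\ell)}\,\E\big[\sigma(\zeta_1^{(\ell)}(x))\sigma(\zeta_1^{(\ell)}(x'))\,\big|\,K^{(\ell)}\big]\nonumber\\
&+C_W\sum_jT_j^{(\ell)}\sigma(\zeta_j^{(\ell)}(x))\sigma(\zeta_j^{(\ell)}(x')).\label{eq:rec}
\end{align}
Given $K^{(\ell)}$, the $\zeta_j^{(\ell)}$ are independent centered Gaussian fields with covariance $K^{(\ell)}$. The $T_j^{(\ell)}$ are the points of an independent Poisson process with mean measure $\rho^{(\ell)}$.

Our positive results assume that, for some $\gamma\ge0$ and every $\ell\in[L]$,
\begin{equation}\label{eq:levy}
a^{(\ell)}=0\qquad\text{and}\qquad\rho^{(\ell)}((t,2t])\ge t^\gamma\quad\text{for all small $t>0$.}
\end{equation}
In this case $G=(\zeta_h^{(L+1)})_{h\in[m]}$ is a network with countably many nodes:
\begin{equation}\label{eq:series}
\zeta_j^{(1)}(x)=B_j^{(1)}+\sqrt{C_W}\langle w_j,x\rangle,\qquad
\zeta_h^{(\ell+1)}=B_h^{(\ell+1)}+\sum_j\sqrt{T_j^{(\ell)}}N_{hj}^{(\ell+1)}\sigma(\zeta_j^{(\ell)}),
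\end{equation}
where the $w_j$ are standard Gaussian vectors of $\R^p$. We denote by $\Pp$ the law of the parameters in \eqref{eq:series}.

\subsection{Isotropic targets and Bayesian statistical learning}

An \emph{isotropic field} is a vector-valued process $F=(F(x))_{x\in S}$ which is square-integrable and continuous in mean square, and such that $F\circ U$ has the law of $F$ for every orthogonal operator $U$ on $H$. Its law does not depend on $p$, but we observe it on $S\cap\R^p$.

Let $F$ take values in $\R^m$, and let $\bx=(x(1),\ldots,x(d))$ be a \emph{design}, that is, a list of inputs, possibly random but independent of everything else. The responses are
\[
y(i)=F(x(i))+\sqrt v\,\xi(i),\qquad i\in[d],
\]
where $v>0$ is fixed and the $\xi(i)$ are independent standard Gaussian vectors. The likelihood in \cite{AFT} corresponds to $v=1/2$. Let $P_\bx^F$ be the law of the responses given $\bx$, and define $P_\bx^G$ in the same way. Let $P_i^F$ and $P_i^G$ be the corresponding conditional laws of $y(i)$ given $y(1),\ldots,y(i-1)$.

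Then $P_i^G$ is the posterior predictive law of the network. The law $P_i^F$ is the Bayes rule which knows the law of $F$, and no predictor has a smaller expected logarithmic loss. Writing $D$ for the relative entropy, the total excess loss of the network is the \emph{regret}
\begin{equation}\label{eq:regret}
\Reg(F,\bx):=\sum_{i=1}^d\E\big[D(P_i^F\|P_i^G)\,\big|\,\bx\big]=D(P_\bx^F\|P_\bx^G).
\end{equation}
Its terms are non-negative. So $\E\,\Reg(F,\bx)=o(d)$ implies that the two learning curves differ by $o(1)$ at all but $o(d)$ of the sample sizes up to $d$.

\section{Preliminaries}\label{sec:prel}

\subsection{Couplings}

Let $W_2$ be the quadratic Wasserstein distance. For two random arrays $X=(X_i)_{i\in[d]}$ and $Y=(Y_i)_{i\in[d]}$ with entries in the same Euclidean space, we set
\[
\dist(X,Y)^2:=\frac1dW_2(X,Y)^2=\inf_{\text{couplings}}\frac1d\sum_{i=1}^d\E\|X_i-Y_i\|^2 .
\]
For fields, $\dist$ refers to their values on the design, and $\dist^2$ is averaged over the design if this is random. It satisfies the triangle inequality, and a Lipschitz map applied to each entry multiplies it by at most the Lipschitz constant. Moreover, $\dist^2$ is subadditive over independent components. By the Powers--St\o rmer inequality \cite{PS}, two covariance matrices satisfy
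\begin{equation}\label{eq:PS}
W_2(\mathcal N(0,\mathbf K),\mathcal N(0,\mathbf K'))^2\le\|\mathbf K^{1/2}-\mathbf K'^{1/2}\|_F^2\le rk(\mathbf K-\mathbf K')^{1/2}\,\|\mathbf K-\mathbf K'\|_F,
\end{equation}
where $rk$ is the rank and $\|\cdot\|_F$ is the Frobenius norm.

The first lemma is a variant of the classical bounds on the Bayes regret, see \cite{Barron}. The second one adapts \cite[Proposition 3.1]{LNP}.

\begin{lem}\label{le:tilt}
Let $G_\Qm$ be the network \eqref{eq:series} with parameters drawn from a law $\Qm$. Then
\[
\E\,\Reg(F,\bx)\le D(\Qm\|\Pp)+\frac d{2v}\,\dist(F,G_\Qm)^2 .
\]
\end{lem}

\begin{proof}
Fix $\bx$, and couple $F$ optimally with the parameters $\theta\sim\Qm$. Compare the resulting law of $(\theta,y)$ with the one in which $\theta\sim\Pp$ and $y$ is the noisy output of the network. By the chain rule and convexity, their relative entropy is at most the right-hand side. Forgetting $\theta$ does not increase it.
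\end{proof}

\begin{lem}\label{le:stein}
Let $X$ be a square-integrable random vector of $\R^n$. Let $\boldsymbol\tau$ be a random matrix such that $\E[Xg(X)]=\E[\boldsymbol\tau\nabla g(X)]$ for all $g\in C_c^\infty(\R^n)$. Then, for every covariance matrix $\mathbf K$ and every $\lambda>0$,
\[
W_2(X,\mathcal N(0,\mathbf K))\le2\sqrt{\lambda n}+\big(\lambda^{-1}\E\|\boldsymbol\tau-\mathbf K\|_F^2\big)^{1/2}.
\]
\end{lem}

\begin{proof}
Set $\mathbf C:=\mathbf K+\lambda\mathbf{Id}$. Take $Z\sim\mathcal N(0,\lambda\mathbf{Id})$ and $Y\sim\mathcal N(0,\mathbf C)$, independent of each other and of $(X,\boldsymbol\tau)$, and put $X_t:=\sqrt t(X+Z)+\sqrt{1-t}\,Y$. The hypothesis and Gaussian integration by parts give
\[
\E[\dot X_t\,g(X_t)]=\tfrac12\E[(\boldsymbol\tau-\mathbf K)\nabla g(X_t)]=\frac{\E[(\boldsymbol\tau-\mathbf K)\mathbf C^{-1}Y\,g(X_t)]}{2\sqrt{1-t}}.
\]
So the velocity field $\E[\dot X_t\,|\,X_t]$ has $L^2$ norm at most $(\lambda^{-1}\E\|\boldsymbol\tau-\mathbf K\|_F^2)^{1/2}/(2\sqrt{1-t})$. The integral of this norm over $(0,1)$ bounds $W_2(X+Z,Y)$, see \cite[Theorem 8.3.1]{AGS}. Removing the regularization costs $\sqrt{\lambda n}$ at each end.
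\end{proof}

\subsection{Gaussian fields and Hermite expansions}

A \emph{pure field of degree} $k\ge0$ is a centered Gaussian field $\Gamma_k$ on $H$ with covariance $\langle z,z'\rangle^k$. For $k=0$ it is a standard normal variable, and for $k=1$ it is an isonormal process. Let $h_0,h_1,\ldots$ be the orthonormal Hermite polynomials of the standard Gaussian law. For $b\in\R$, $s>0$ and $j\ge1$ we write
\[
\sigma(b+su)=\sum_{l\ge0}c_l(b,s)h_l(u),\qquad\Gamma^{[j]}_{b,s}:=\sum_{l\ge j}c_l(b,s)\Gamma_l\quad\text{on $S$},
\]
where the $\Gamma_l$ are independent. Recall that $\E[h_l(\langle w,x\rangle)h_{l'}(\langle w,x'\rangle)]=\mathbf 1\{l=l'\}\langle x,x'\rangle^l$ for unit vectors $x,x'$ and a standard Gaussian vector $w$. If $k\ge j$ and $c_k(b,s)\ne0$, then on every design
\begin{equation}\label{eq:ratio}
\dist\big(\Gamma^{[j]}_{b,s}/c_k(b,s),\Gamma_k\big)^2\le r_{j,k}(b,s):=\sum_{l\ge j,\ l\ne k}\frac{c_l(b,s)^2}{c_k(b,s)^2}.
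\end{equation}
We set $r_{j,k}(b,s):=\infty$ if $c_k(b,s)=0$.

\subsection{Rotatable random functionals}\label{ss:rot}

Let $Y$ be a bounded linear map from $H^{\otimes n}$ to a space of square-integrable random variables. Assume that $Y\circ U^{\otimes n}$ has the law of $Y$ for every orthogonal $U$. Kallenberg's theorem (\cite{K95}; see also \cite[Chapter 8]{K05}) states that, on an extension of the probability space,
\begin{equation}\label{eq:kall}
Y(f)=\sum_\pi\Big(\bigotimes_{J\in\pi}\eta_{|J|}\Big)(\alpha_\pi\otimes f)\quad\text{a.s.},\qquad f\in H^{\otimes n}.
\end{equation}
Here $\pi$ runs over the partitions of $[n]$ into ordered blocks, the $\eta_k$ are independent isonormal processes on $H\otimes H^{\otimes k}$, and $\alpha=(\alpha_\pi)$ is an independent family of random elements $\alpha_\pi\in H^{\otimes\pi}$. Each term is a multiple Wiener--It\^o integral, in which $\eta_{|J|}$ acts on the $J$-th factor of $\alpha_\pi$ and on the factors of $f$ listed in $J$. We only use that $Y$ is a function of $(\alpha,\eta)$, and that replacing each $\eta_k$ by $\eta_k\circ(\mathrm{Id}\otimes U^{\otimes k})$ turns $Y$ into $Y\circ U^{\otimes n}$.

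\section{Bayes optimality of the infinite-width posterior}\label{sec:main}

From now on we consider sequences of designs with $d\to\infty$. We call such a sequence \emph{spread} if $p\to\infty$ and the inputs are independent, with a common law $\mu_p$ on $S\cap\R^p$ such that
\begin{equation}\label{eq:spread}
\E\langle x(1),x(2)\rangle^{2j}=O(p^{-j})\qquad\text{for every $j\ge1$.}
\end{equation}
The uniform laws on the sphere and on the normalized hypercube are examples. We will also use the condition
\begin{equation}\label{eq:lin}
\lim_{u\to+\infty}(\sigma(u)-u)=0 .
\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{eq:levy}, let the designs be spread, and suppose that one of the following holds:\\
$(a)$ $L\ge3$, $\sigma$ satisfies \eqref{eq:lin}, and on some open interval $\sigma$ is $C^\infty$ and is not a polynomial (softplus, GELU, SiLU, ELU).\\
$(b)$ $L\ge2$, and $\sigma(u)=g(1/u)$ for all large $u$, with $g$ analytic at $0$ and non-constant (arctangent, softsign).\\
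$(c)$ $L\ge2$, $\sigma$ satisfies \eqref{eq:lin} (ReLU), and $d=o(p^2)$.

Then, for every isotropic field $F$ with values in $\R^m$,
\[
\frac1d\,\E\,\Reg(F,\bx)\longrightarrow0 .
\]
\end{thm}

In the cases $(a)$ and $(b)$, $d$ and $p$ may tend to infinity in any manner.

By a \emph{$\sigma$-network} we mean a field defined like $G$ through \eqref{eq:rec}, with the same $L,\sigma,C_B,C_W$, but with arbitrary drifts and with arbitrary deterministic summable sequences of non-negative numbers in place of the Poisson points. This covers the Gaussian process limit, the networks of fixed finite widths with Gaussian weights, and every limit in \cite{LAJLYC} conditioned on its Poisson points.

\begin{thm}\label{thm:all}
Assume \eqref{eq:levy}, and suppose that one of the following holds:\\
$(i)$ $F$ is a $\sigma$-network.\\
$(ii)$ $F$ is any isotropic field with values in $\R^m$, $L\ge2$, and
\begin{equation}\label{eq:generic}
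\inf_{b\in\R}r_{1,k}(b,\sqrt{C_W})=0\qquad\text{for every $k\ge1$.}
\end{equation}
Then
\[
\lim_{d\to\infty}\ \sup_{p\ge1}\ \sup_{\bx\in(S\cap\R^p)^d}\ \frac1d\,\Reg(F,\bx)=0 .
\]
\end{thm}

\begin{remark}
Condition \eqref{eq:generic} asks that translates of $\sigma$ resemble each Hermite polynomial, in the spirit of the activations built in \cite{MP}. It holds on a dense $G_\delta$ subset of the $1$-Lipschitz functions, with the topology of locally uniform convergence. Indeed, for given $k$ and $\eps$ the condition $\inf_br_{1,k}<\eps$ is open. To see that it is dense, make a function constant to the right of a large number. Then add, much further to the right, a small multiple of a compactly supported Lipschitz approximation of $h_k(\cdot/\sqrt{C_W})$.
\end{remark}

\begin{remark}
The theorems also control point predictions. Let $\pi_i$ and $\pi_i'$ be the posterior laws of $F(x(i))$ and of $G(x(i))$ given the first $i-1$ responses. Their convolutions with the noise are $P_i^F$ and $P_i^G$. Fix a bounded continuous $g$ and $\eps,M>0$. By tightness, Pinsker's inequality and L\'evy's continuity theorem, there is $\delta>0$ such that $\int\|u\|^2\dd\pi_i\le M$ and $D(P_i^F\|P_i^G)\le\delta$ imply $|\int g\,\dd\pi_i-\int g\,\dd\pi_i'|\le\eps$. Markov's inequality then gives
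\[
\frac1d\sum_{i=1}^d\E\Big|\int g\,\dd\pi_i-\int g\,\dd\pi_i'\Big|\longrightarrow0 .
\]
In particular, if $F$ is bounded, the posterior mean of the clipped output has asymptotically the least possible average squared error.
\end{remark}

\begin{remark}
The conclusions concern the average over the sample sizes up to $d$, for a fixed law of the target, and we obtain no rate. For the ReLU function we do not know whether the restriction $d=o(p^2)$ can be removed for all isotropic targets. Nothing is claimed about the cost of computing the posterior.
\end{remark}

Given a sequence of designs, we call a field $F$ \emph{attainable} if for every $\eps>0$ there are laws $\Qm$, one for each term of the sequence, such that
\begin{equation}\label{eq:att}
D(\Qm\|\Pp)=o(d)\qquad\text{and}\qquad\limsup\dist(F,G_\Qm)\le\eps .
\end{equation}
By Lemma~\ref{le:tilt}, an attainable field has expected regret $o(d)$. Clearly, $F$ is attainable if $\limsup\dist(F,F')$ can be made arbitrarily small with $F'$ attainable. Hereafter
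\[
N:=\lfloor d/\log^2d\rfloor .
\]
The theorems follow from the next three propositions. The first one is proved in the Appendix and the other two in Section~\ref{sec:att}.

\begin{prop}\label{prop:rep}
Let $F$ be an isotropic field and let $\eps>0$. There exist a Lipschitz map $\Phi$ and, on one probability space, a copy of $F$ and independent pure fields $Y_0,Y_1,\ldots,Y_R$, of which only $Y_0$ has degree $0$, such that
\[
\E\|F(x)-\Phi(Y_0,Y_1(x),\ldots,Y_R(x))\|^2\le\eps^2\qquad\text{for all $x\in S$.}
\]
\end{prop}

\begin{prop}\label{prop:att}
Assume \eqref{eq:levy}, and either\\
{\rm(I)} $L\ge2$ and $s=\sqrt{C_W}$, or\\
{\rm(II)} $L\ge3$, $s>0$ is arbitrary, \eqref{eq:lin} holds and $p=o(N)$.\\
Let $Y_0,\ldots,Y_R$ be independent, with $Y_0$ standard normal and $Y_r$ distributed as $\Gamma^{[j_r]}_{b_r,s}$ for $r\in[R]$. Suppose that, for each $r\in[R]$, either $j_r=1$, or the designs are spread and $p^{j_r-1}=o(N)$. Then every square-integrable $\R^m$-valued field $\Phi(Y_0,Y_1(x),\ldots,Y_R(x))$ is attainable.
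\end{prop}

\begin{prop}\label{prop:net}
Under \eqref{eq:levy}, every $\sigma$-network is attainable along every sequence of designs.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It is enough to argue along subsequences, so we assume that $\log d/\log p\to\kappa\in[0,\infty]$. Set $k:=1$ in the case $(c)$, and $k:=\max\{1,\lfloor\kappa\rfloor\}\le\infty$ otherwise. Then, for integers $j$,
\begin{equation}\label{eq:scales}
p^{j-1}=o(N)\quad\text{if $1\le j\le k$},\qquad d=o(p^j)\quad\text{if $j>k$}.
\end{equation}
By Proposition~\ref{prop:rep} we may assume that $F$ is a Lipschitz function of $Y_0$ and of finitely many independent pure fields, with degrees in some $[K]$. Fix $\eps>0$. We will find one value of $s$ allowed by Proposition~\ref{prop:att} and, for each $j\in[K]$, a field $Y$ allowed there and a Lipschitz function $\chi$, such that
\begin{equation}\label{eq:goal}
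\limsup\dist(\chi(Y),\Gamma_j)\le2\eps .
\end{equation}
Substituting independent copies of the fields $\chi(Y)$ for the pure fields in $F$ then shows that $F$ is attainable.

\noindent{\it Degrees $j\le k$.} By \eqref{eq:ratio} and \eqref{eq:scales}, it suffices to find $b$ with $r_{j,j}(b,s)\le\eps^2$. Note that if $\sigma(b+s\,\cdot)$ is within $\delta$, in the Gaussian $L^2$ norm, of a polynomial of degree $j$ with leading coefficient $A$, then $|c_j(b,s)|\ge\sqrt{j!}\,|A|-\delta$ and $\sum_{l>j}c_l(b,s)^2\le\delta^2$. So we need $\delta/|A|$ to be small.

If $k=1$ and \eqref{eq:lin} holds, we use (I). By dominated convergence, $\sigma(b+su)-(b+su)\to0$ in $L^2$ as $b\to\infty$. This settles $(c)$, and $(a)$ when $k=1$.

In the case $(a)$ with $k\ge2$ we have $p=o(N)$, and we use (II). For each $j$ there is a point $b$ of the given interval with $\sigma^{(j)}(b)\ne0$. Taylor's formula gives $A=\sigma^{(j)}(b)s^j/j!$ and $\delta=O(s^{j+1})$ as $s\to0$. One small $s$ works for all $j\in[K]$.

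In the case $(b)$ we use (I). If $g-g(0)$ vanishes to order $n$ at $0$, then $|\sigma^{(j)}(b)|$ is of exact order $b^{-n-j}$ as $b\to\infty$, for every $j\ge1$. Taylor's formula on $\{|su|\le b/2\}$, and a Gaussian tail bound elsewhere, give $\delta/|A|=O(1/b)$.

\noindent{\it Degrees $j>k$.} As in \cite{GMMM}, these act as noise. Let $\xi$ be an array of $d$ independent standard normal variables. For $l>k$, let $\mathbf K_l$ be the covariance matrix of $\Gamma_l$ on the design. Since $|\sqrt t-1|\le|t-1|$, by \eqref{eq:spread} and \eqref{eq:scales} we have
\begin{equation}\label{eq:white}
\dist(\Gamma_l,\xi)^2\le d^{-1}\E\|\mathbf K_l-\mathbf{Id}\|_F^2=O(dp^{-l})\to0 .
\end{equation}
Take $Y:=\Gamma^{[1]}_{0,s}$, with the value of $s$ already chosen. As $\sigma$ is not a polynomial, $c_l:=c_l(0,s)\ne0$ for some $l>k$. Write $Y=Y'+c_l\Gamma_l$, with $Y'$ independent of $\Gamma_l$ and of $\xi$. Then $\dist(Y,Y'+c_l\xi)\to0$ by \eqref{eq:white}.

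Let $\chi_\omega(u)$ be the standard normal quantile of the fractional part of $\omega u$. As $\omega\to\infty$, the density of the fractional part of $\omega(u+c_l\xi_1)$ tends to $1$, uniformly on $(0,1)$ and in $u\in\R$. So for a large $\omega$ the law of $\chi_\omega(u+c_l\xi_1)$ is within $\eps$ of $\mathcal N(0,1)$ in $W_2$, for every $u$. Coupling entry by entry given $Y'$, we obtain $\dist(\chi_\omega(Y'+c_l\xi),\xi)\le\eps$. All the entries of $Y'+c_l\xi$ have the same fixed Gaussian law. Choose a Lipschitz $\chi$ within $\eps$ of $\chi_\omega$ in $L^2$ of this law. Then \eqref{eq:goal} follows from \eqref{eq:white} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
It suffices to show that $F$ is attainable along every sequence of deterministic designs. In the case $(i)$ this is Proposition~\ref{prop:net}. In the case $(ii)$, by \eqref{eq:ratio} and \eqref{eq:generic}, each pure field of positive degree is arbitrarily close to a multiple of some $\Gamma^{[1]}_{b,\sqrt{C_W}}$. The claim follows from Proposition~\ref{prop:rep}, and from Proposition~\ref{prop:att} with (I) and all $j_r=1$.
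\end{proof}

\section{Sufficient conditions for \eqref{eq:att}}\label{sec:att}

Propositions~\ref{prop:att} and \ref{prop:net} rely on the following central limit theorem, which is proved at the end of the section. Let $\phi$ be a continuous function of polynomial growth. Let $W,W_1,W_2,\ldots$ be independent isonormal processes on $H$, and let $t_1,\ldots,t_M$ be positive numbers with sum $1$. For $z\in H$ set
\begin{equation}\label{eq:psi}
\widehat\psi(z):=\big(\sqrt{t_a}\,\phi(W_a(z))\big)_{a\in[M]},\qquad\psi(z):=\phi(W(z)).
\end{equation}
The first is a random vector of $\R^M\subset H$. We regard the second as a deterministic vector of the Hilbert space of square-integrable functions of $W$, which we identify with $H$. They are the feature maps of a finite and of an infinite layer.

\begin{prop}\label{prop:clt}
Fix $\phi$ and $\Lambda>0$. Let $Y=(Y_1,\ldots,Y_R)$ consist of independent pure fields of fixed degrees $k_r\ge1$, independent of the $W_a$. Then, as $d\to\infty$,
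\[
\dist\Big(\big(Y(\widehat\psi(z_i))\big)_{i\in[d]},\big(Y(\psi(z_i))\big)_{i\in[d]}\Big)\longrightarrow0,
\]
uniformly over $z_1,\ldots,z_d\in H$ with $\|z_i\|\le\Lambda$ and over the weights with $\max_at_a\le\Lambda/N$.
\end{prop}

\subsection{Proof of Propositions \ref{prop:att} and \ref{prop:net}}

We construct $\Qm$ layer by layer. In each layer we draw first the Poisson points, then the incoming weights, then the biases. Everything is drawn as under the prior unless we say otherwise, and independent auxiliary variables may be used. By the chain rule, $D(\Qm\|\Pp)$ is at most the sum of the expected relative entropies of the modified steps, which we call their costs. We use two operations, with a tolerance $\eta\in(0,1)$ which is kept fixed as $d\to\infty$.

To \emph{select} $M$ nodes in an interval $I$ means to condition the Poisson process of the layer on having exactly $M$ points in $I$, and on its other points having sum at most $\eta^2$. The selected points, in random order, are then independent with law $\rho(\cdot\cap I)/\rho(I)$, where $\rho$ is the L\'evy measure of the layer. Under the prior, the sum of all the points is at most $\eta^2$ with positive probability: exclude the points above a small level and apply Markov's inequality to the rest. So the cost is at most
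\[
\rho(I)-M\log\rho(I)+\log M!+C_\eta .
\]
For $I_N:=(1/N,2/N]$ we have $N^{-\gamma}\le\rho(I_N)\le CN$. Hence selecting $O(N)$ nodes in $I_N$ costs $O(N\log N)=o(d)$. We denote by $\bar t\in I_N$ the mean of a point selected in $I_N$. Selecting a fixed number of nodes in a fixed interval $I_0=(t,2t]$ of positive mass costs $O(1)$. The two selections may be combined in one layer.

To \emph{steer} a Gaussian parameter to a value $\theta$, which may depend on the earlier draws, means to draw it from $\mathcal N(\theta,\eta^2)$. This costs at most $C_\eta(1+\E\theta^2)$.

Below, the constants $C$ do not depend on $\eta$.

\begin{proof}[Proof of Proposition \ref{prop:att}]
Set $\ell_0:=1$ in the case (I) and $\ell_0:=2$ in the case (II). For some $u_0$, the bounded function $\sigma(\cdot+u_0)-\sigma$ is not constant. By \cite[Theorem 1]{Hornik}, shallow networks with a bounded non-constant activation are dense in $L^2$ of every probability measure on a Euclidean space. So shallow networks with activation $\sigma$ approximate every square-integrable function. Composing with approximations of the identity, the same holds at every depth. We may therefore assume that $\Phi$ is a finite network with activation $\sigma$ and $L-\ell_0$ hidden layers. In particular, $\Phi$ is Lipschitz.

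\noindent{\it Step 1: a wide layer.} We select $RN$ nodes of the layer $\ell_0$ in $I_N$, and label them by $(r,a)\in[R]\times[N]$. We claim that, at a cost $o(d)$, we can arrange that for every input $x$
\begin{equation}\label{eq:wide}
\E\big|\zeta^{(\ell_0)}_{r,a}(x)-b_r-s\langle w_{r,a},x\rangle\big|^2\le C\eta^2+o(1),\qquad
\E\sum_{j\text{ unselected}}T_j^{(\ell_0)}\sigma(\zeta_j^{(\ell_0)}(x))^2\le C\eta^2,
\end{equation}
where the $w_{r,a}$ are independent standard Gaussian vectors of $\R^p$. In the case (I) it suffices to steer the biases of the selected nodes to $b_r$.

In the case (II) we use the first layer to rescale the input. By \eqref{eq:lin}, there is $\beta>0$ such that $\E|\sigma(Z)-Z|^2\le\eta^2$ for $Z\sim\mathcal N(\beta,C_W+\eta^2)$. Select $M:=\lfloor s^2/(C_W^2\bar t)\rfloor$ nodes of the first layer in $I_N$, label them by $j\in[M]$, and steer their biases to $\beta$. Let $\mathbf A$ be the $M\times p$ matrix with rows $C_W(T_j^{(1)})^{1/2}w_j^\top$, and set $g_h:=(N^{(2)}_{hj}/\sqrt{C_W})_{j\in[M]}$. Up to a mean square error $C\eta^2$,
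\[
\zeta_h^{(2)}(x)=B_h^{(2)}+\beta_h+\langle g_h,\mathbf Ax\rangle,\qquad\beta_h:=\beta\sum_{j\in[M]}\sqrt{T_j^{(1)}}N^{(2)}_{hj}.
\]
The vector $\mathbf A^\top\mathbf Ax$ is a sum of $M$ independent terms. Its mean is $(s^2+O(1/N))x$ and its total variance is $O(p/N)$. Therefore
\[
\E\|(\mathbf A^\top\mathbf A)^{1/2}x-sx\|^2\le s^{-2}\,\E\|\mathbf A^\top\mathbf Ax-s^2x\|^2=o(1).
\]
Eventually $M\ge p$, and we write $\mathbf A=\mathbf O(\mathbf A^\top\mathbf A)^{1/2}$ with $\mathbf O^\top\mathbf O=\mathbf{Id}_p$. The vectors $\mathbf O^\top g_h$ are independent and standard Gaussian. For the selected nodes $h=(r,a)$ we take them as $w_{r,a}$, and we steer $B_h^{(2)}$ to $b_r-\beta_h$. This gives the first bound in \eqref{eq:wide}. The unselected nodes satisfy $\E\,\zeta_h^{(2)}(x)^2\le C(1+\beta)^2$. So the second bound holds if the selection in the second layer is made with tolerance $\eta/(1+\beta)$.

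\noindent{\it Step 2: the Gaussian fields.} Fix $r$ and drop it from the notation. Let $\mathbf P$ be the orthogonal projection of $\R^N$ onto
\[
\{(q(w_a))_{a\in[N]}:\ q\text{ is a polynomial on $\R^p$ of degree less than }j\}.
\]
Its rank is at most $(p+1)^{j-1}$. Take an auxiliary standard Gaussian vector $u$ of $\R^N$, independently for each $r$, and set $u':=(\mathbf{Id}-\mathbf P)u$. With $\phi:=\sum_{l\ge j}c_l(b,s)h_l$ and $\boldsymbol\phi(x):=(\phi(\langle w_a,x\rangle))_{a\in[N]}$, define
\[
\widetilde Y(x):=N^{-1/2}\sum_{a\in[N]}u'_a\,\sigma(\zeta_a^{(\ell_0)}(x)),\qquad X(x):=N^{-1/2}\langle u,\boldsymbol\phi(x)\rangle .
\]
Given the first $\ell_0$ layers, $u'$ is centered with covariance at most $\mathbf{Id}$. Moreover, $u'$ annihilates the Hermite terms of degree less than $j$. Hence, by \eqref{eq:wide},
\[
\E|\widetilde Y(x)-X(x)|^2\le C\eta^2+o(1)+2N^{-1}\E\|\mathbf P\boldsymbol\phi(x)\|^2 .
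\]
If $j=1$, the last term is $O(1/N)$, because the entries of $\boldsymbol\phi(x)$ are independent and centered. Otherwise the designs are spread, and we set $\mathbf M:=\int\boldsymbol\phi(x)\boldsymbol\phi(x)^\top\mu_p(\dd x)$. We have $\E\,\mathbf M_{aa}^2\le C$ and, for $a\ne a'$, by \eqref{eq:spread},
\[
\E\,\mathbf M_{aa'}^2=\iint\Big(\sum_{l\ge j}c_l(b,s)^2\langle x,x'\rangle^l\Big)^2\mu_p(\dd x)\mu_p(\dd x')\le Cp^{-j}.
\]
So the average of $N^{-1}\E\|\mathbf P\boldsymbol\phi(x)\|^2$ over the design is
\[
N^{-1}\E\,\Tr(\mathbf{PM})\le N^{-1}(p+1)^{(j-1)/2}\,\E\|\mathbf M\|_F\le C\big(p^{j-1}/N+1/p\big)^{1/2}\to0 .
\]
Proposition~\ref{prop:clt}, with $t_a=1/N$ and one field of degree $1$, gives $\dist(X,\Gamma^{[j]}_{b,s})\to0$. The fields $X$ for different $r$ are independent. We conclude that
\begin{equation}\label{eq:fields}
\limsup\dist\big((\widetilde Y_r)_{r\in[R]},(Y_r)_{r\in[R]}\big)\le C\eta .
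\end{equation}

\noindent{\it Step 3: the remaining layers.} In each hidden layer after $\ell_0$, select in $I_0$ as many nodes as $\Phi$ has in the corresponding layer. Let $\theta_h+\sum_{r=0}^R\theta_{hr}y_r$ be the pre-activation of the node $h$ in the first hidden layer of $\Phi$, at the argument $(y_0,\ldots,y_R)$. Take $Y_0$ as an auxiliary variable. Steer the bias of the corresponding selected node to $\theta_h+\theta_{h0}Y_0$, and steer
\[
N^{(\ell_0+1)}_{h,(r,a)}\quad\text{to}\quad\theta_{hr}\,u'_{r,a}\big/\big(NT^{(\ell_0)}_{r,a}\big)^{1/2}.
\]
This costs $O(N)$. In the later layers, including the output layer, steer the biases of the selected nodes to those of $\Phi$. Steer each $N_{hj}$ between selected nodes to the weight of $\Phi$ divided by $\sqrt{T_j}$. This costs $O(1)$.

At a selected node of the layer $\ell+1$, the steering noise has variance at most
\[
\eta^2\Big(1+\E\sum_jT_j^{(\ell)}\sigma(\zeta_j^{(\ell)}(x))^2\Big).
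\]
The expectation is at most $C$ for $\ell=\ell_0$, by \eqref{eq:wide}, and then for all later $\ell$ by induction. It follows that the unselected nodes of the layers after $\ell_0$ have second moments at most $C$, so their total contribution to any node has variance at most $C\eta^2$. For the layer $\ell_0$ this is part of \eqref{eq:wide}. As $\sigma$ is Lipschitz, induction over the layers gives
\[
\E\|G_\Qm(x)-\Phi(Y_0,\widetilde Y_1(x),\ldots,\widetilde Y_R(x))\|^2\le C\eta^2 .
\]
The total cost is $o(d)$. Together with \eqref{eq:fields}, this proves \eqref{eq:att} for $\eta$ small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:net}]
Let $\alpha_\ell$ and $(\tau_{\ell,j})_j$ be the drift and the sequence which define the layer $\ell$ of $F$. Take $\phi=\sigma$ in \eqref{eq:psi}, and define random maps from $H$ to $H$ by
\[
\Theta_\ell(z):=\Big(\sqrt{C_B},\ \big(\sqrt{C_W\tau_{\ell,j}}\,\sigma(W_{\ell,j}(z))\big)_j,\ \sqrt{C_W\alpha_\ell}\,\psi(z)\Big),
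\]
with independent isonormal processes $W_{\ell,j}$. Comparing inner products with \eqref{eq:rec}, we have in law
\[
F(x)=W_{\rm out}\circ\Theta_L\circ\cdots\circ\Theta_1(\sqrt{C_B},\sqrt{C_W}x),
\]
where $W_{\rm out}$ consists of $m$ further isonormal processes. Each map is Lipschitz in mean square. So we may assume that only finitely many $\tau_{\ell,j}$ are positive.

In the layer $\ell$, select $\lfloor\alpha_\ell/\bar t\rfloor$ nodes in $I_N$, and one node in $I_0$ for each positive $\tau_{\ell,j}$. For a node $j$ of the second kind, draw the variables $N_{hj}^{(\ell+1)}$ which lead to selected nodes or to outputs from $\mathcal N(0,C_W\tau_{\ell,j}/T_j^{(\ell)})$. There are $O(N)$ of them, so the total cost is $o(d)$.

The points selected in $I_N$ have a bounded sum, which tends to $\alpha_\ell$ in probability. Normalize them to have sum $1$, use them as the $t_a$ in \eqref{eq:psi}, and let $\widehat\Theta_\ell$ be $\Theta_\ell$ with $\widehat\psi$ in place of $\psi$. If $\alpha_\ell=0$, set $\widehat\Theta_\ell:=\Theta_\ell$. Let $F_\ell$ be the field in which $\Theta_1,\ldots,\Theta_\ell$ are replaced by $\widehat\Theta_1,\ldots,\widehat\Theta_\ell$. Discarding the unselected nodes as in Step~3 above, we get $\dist(G_\Qm,F_L)\le C\eta+o(1)$. Since $F_0=F$, it remains to show that $\dist(F_{\ell-1},F_\ell)\to0$ when $\alpha_\ell>0$.

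At the input $x(i)$, the values of $F_{\ell-1}$ and $F_\ell$ are
\begin{equation}\label{eq:hybrid}
\Psi(f_i,\lambda\psi(z_i))\qquad\text{and}\qquad\Psi(f_i,\lambda\widehat\psi(z_i)).
\end{equation}
Here $z_i$ is the vector which enters the $\ell$-th map, $f_i$ is the finite-dimensional vector formed by the first two blocks of $\Theta_\ell(z_i)$, $\lambda:=\sqrt{C_W\alpha_\ell}$, and $\Psi:=W_{\rm out}\circ\Theta_L\circ\cdots\circ\Theta_{\ell+1}$. All these vectors have bounded fourth moments. So it is enough to couple the arrays \eqref{eq:hybrid} so that they are close in probability at a uniformly chosen index. We may also disregard the indices at which $z_i$, or an argument of $\Psi$, has norm greater than a large constant $\Lambda$.

The field $\Psi$ is Lipschitz in mean square, and its law is orthogonally invariant and does not depend on $d$. Apply Proposition~\ref{prop:rep} to $x\mapsto(\Psi(\varrho x))_\varrho$, where $\varrho$ runs over a fine finite grid of $[\sqrt{C_B},\Lambda]$, and interpolate linearly in $\varrho$. Pure fields are homogeneous. Hence, uniformly for $\sqrt{C_B}\le\|u\|\le\Lambda$, the vector $\Psi(u)$ is as close as we wish in mean square to a continuous function of $\|u\|$ and of finitely many independent pure fields evaluated at $u$.

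By the binomial theorem, a pure field evaluated at $u=(f,\lambda u')$ is a polynomial in $f$ whose coefficients are multiples of independent pure fields evaluated at $u'$. So we may replace $\Psi(f,\lambda u')$ by a continuous function of $f$, of $\|u'\|$, of some independent normal variables, and of $Y(u')$, with $Y$ as in Proposition~\ref{prop:clt}. Condition on the $z_i$, the $f_i$ and the $t_a$, and apply that proposition to the points $z_i\mathbf 1\{\|z_i\|\le\Lambda\}$. It couples $Y(\widehat\psi(z_i))$ with $Y(\psi(z_i))$. Moreover, $\|\widehat\psi(z_i)\|-\|\psi(z_i)\|\to0$ in probability. Continuous functions preserve closeness in probability of tight variables, and the claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:clt}}

For every $c>0$, a polynomial $q$ can make $\sup_u|\phi(u)-q(u)|\mathrm e^{-cu^2}$ arbitrarily small, see \cite[Section 1]{Lub}. Also,
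\[
\E|\Gamma_k(u)-\Gamma_k(u')|^2\le k^2(\|u\|+\|u'\|)^{2k-2}\|u-u'\|^2 .
\]
By the inequalities of H\"older and Jensen, we may therefore assume that $\phi$ is a non-constant polynomial. Set $n:=\deg\phi\cdot\max_rk_r$ and $\delta:=d^{-1/(2n)}$.

On the span of the $z_i$ write $W_a(z)=\langle w_a,z\rangle$. The matrix $d^{-1}\sum_iz_iz_i^\top$ has trace at most $\Lambda^2$. Let $E$ be the span of its eigenvectors with eigenvalue greater than $\delta$. Write $z=z'+z''$ and $w_a=w_a'+w_a''$ for the decompositions along $E$ and $E^\perp$. Then
\begin{equation}\label{eq:split}
\dim E\le\Lambda^2/\delta,\qquad\sum_{i,j\in[d]}\langle z_i'',z_j''\rangle^2\le\Lambda^2\delta d^2 .
\end{equation}
Let $X\in\R^{Rd}$ have entries $X_{r,i}:=Y_r(\widehat\psi(z_i))$. Let $\mathcal G$ be the $\sigma$-field generated by $Y$ and the $w_a'$, and set
\[
X':=\E[X\,|\,\mathcal G],\qquad X'':=X-X'.
\]
Their covariance matrices $\mathbf K'$ and $\mathbf K''$ add up to that of $X$. We show that $X'$ is nearly Gaussian because it has few degrees of freedom, and that $X''$ is nearly Gaussian because the $z_i''$ are nearly orthogonal.

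For $t\in[0,1]$, let $w_a^t:=w_a'+tw_a''+\sqrt{1-t^2}\,\widetilde w_a''$, where $\widetilde w_a''$ is an independent copy of $w_a''$. Let $\widehat\psi^t$ be built from these vectors. We use repeatedly that a sum $\sum_at_a\xi_a$, where the $\xi_a$ are independent with bounded moments, deviates from its mean by $O(N^{-1/2})$ in every $L^q$. The same then holds for products of a fixed number of such sums.

\noindent{\it The vector $X'$.} On $\R^M$ the field $Y_r$ is a random polynomial of degree $k_r$. Hence $X'_{r,i}$ is a polynomial of degree at most $n$ in the coordinates of $z_i'$ and in $\|z_i''\|$, whose random coefficients do not depend on $i$. So $X'$ lies in a deterministic subspace of dimension at most $C\delta^{-n}=C\sqrt d$. Given the $w_a'$, it is centered Gaussian, with covariances
\[
\mathbf 1\{r=r'\}\,\E\big[\langle\widehat\psi(z_i),\widehat\psi^0(z_j)\rangle^{k_r}\,\big|\,(w_a')_a\big].
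\]
Each of these has variance $O(1/N)$. By \eqref{eq:PS},
\begin{equation}\label{eq:low}
W_2(X',\mathcal N(0,\mathbf K'))^2\le Cd^{1/4}\cdot d/\sqrt N=o(d).
\end{equation}

\noindent{\it The vector $X''$.} For a standard Gaussian vector $w$ with an independent copy $\widetilde w$, and smooth $f,g$, one has
\[
\mathrm{Cov}(f(w),g(w))=\int_0^1\E\big\langle\nabla f(tw+\sqrt{1-t^2}\,\widetilde w),\nabla g(w)\big\rangle\,\dd t .
\]
Apply this to $(w_a'')_a$, given $\mathcal G$. It shows that $X''$ satisfies the hypothesis of Lemma~\ref{le:stein}, conditionally on $\mathcal G$, with
\[
\boldsymbol\tau_{(r,i),(r',j)}=\langle z_i'',z_j''\rangle\int_0^1\big\langle\nabla Y_r(u),\mathbf D\,\nabla Y_{r'}(u')\big\rangle\,\dd t .
\]
Here $u:=\widehat\psi^t(z_i)$, $u':=\widehat\psi(z_j)$, and $\mathbf D$ is the diagonal matrix with entries $t_a\phi'(\langle w_a^t,z_i\rangle)\phi'(\langle w_a,z_j\rangle)$. The same identity gives $\E\boldsymbol\tau=\mathbf K''$.

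We claim that the integrand has variance $O(1/N)$. Given all the $w_a$ and $\widetilde w_a''$, the two gradients are jointly Gaussian. The operator norms of their covariance matrices are bounded by polynomials in $\|u\|$ and $\|u'\|$. So the conditional variance of the integrand is at most such a polynomial times $\|\mathbf D\|_F^2$, and $\|\mathbf D\|_F=O(N^{-1/2})$ in every $L^q$. The conditional mean is zero if $r\ne r'$. For $r=r'$ and $k=k_r$, it equals
\[
k\langle u,u'\rangle^{k-1}\Tr\,\mathbf D+k(k-1)\langle u,u'\rangle^{k-2}\langle u',\mathbf Du\rangle .
\]
The first term is a product of sums of the kind considered above, and the second one is $O(N^{-1/2})$ in $L^2$. This proves the claim.

By \eqref{eq:split}, it follows that $\E\|\boldsymbol\tau-\mathbf K''\|_F^2\le C\delta d^2/N=o(d)$. Apply Lemma~\ref{le:stein} given $\mathcal G$, with $\lambda$ tending slowly to $0$. We obtain a vector $Z''$, with conditional law $\mathcal N(0,\mathbf K'')$ given $\mathcal G$, such that $\E\|X''-Z''\|^2=o(d)$. In particular, $Z''$ is independent of $X'$. Together with \eqref{eq:low}, this gives
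\[
W_2(X,\mathcal N(0,\mathbf K'+\mathbf K''))^2=o(d).
\]

Finally, $\langle\widehat\psi(z_i),\widehat\psi(z_j)\rangle$ has mean $\langle\psi(z_i),\psi(z_j)\rangle$. Expanding its powers around the mean, we see that each entry of $\mathbf K'+\mathbf K''$ differs by $O(1/N)$ from the corresponding covariance of the Gaussian array $(Y(\psi(z_i)))_i$. By \eqref{eq:PS}, the squared distance between the two Gaussian laws is $O(d^{3/2}/N)=o(d)$. \qed

\section{A necessary condition for Bayes optimality}\label{sec:conv}

The L\'evy measure of the first hidden layer cannot be dispensed with, whatever is done in the later layers. In this section we do not assume \eqref{eq:levy}.

\begin{thm}\label{thm:conv}
Let $m=1$, $\rho^{(1)}=0$ and $a^{(1)}>0$, with arbitrary $L$ and arbitrary later layers. Let the inputs be independent and uniform on $S\cap\R^p$, and let $F:=\mathrm{sign}\,\Gamma_1$. Then, for every large enough $\alpha$ and $d=\lfloor\alpha p\rfloor$,
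\[
\liminf_{p\to\infty}\frac1d\,\E\,\Reg(F,\bx)>0 .
\]
\end{thm}

Call two real numbers \emph{concordant} if both are positive or both are non-positive. The proof uses the following lemma, which is proved afterwards.

\begin{lem}\label{le:odd}
Under the assumptions of Theorem~\ref{thm:conv}, there is $\delta>0$ with the following property. For every $p$ and all orthonormal $e_1,\ldots,e_p$, the probability that $G(e_i)$ and $G(-e_i)$ are concordant for at most $4\delta p$ indices $i$ is at most $\mathrm e^{-cp}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The field $G$ is continuous in probability, and we take a measurable version of it. Let $\mu_p$ be the uniform law, and let $\mathcal B$ be the event that $G(x)$ and $G(-x)$ are concordant on a set of $\mu_p$-measure at most $2\delta$. Apply Lemma~\ref{le:odd} to a uniformly random orthonormal basis. By Markov's inequality, we get $\Pm(\mathcal B)\le2\mathrm e^{-cp}$. Set $f_w:=\mathrm{sign}\langle w,\cdot\rangle$. Since $f_w$ is odd, outside $\mathcal B$ we have $\mu_p(|G-f_w|\ge1)>\delta$ for every $w\ne0$.

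The measure of $\{f_w\ne f_{w'}\}$ is the angle between $w$ and $w'$ divided by $\pi$. So there is a set $\mathcal W$ of at most $\mathrm e^{Cp}$ directions such that each $f_{w'}$ is within squared $L^2(\mu_p)$ distance $\delta/4$ of some $f_w$ with $w\in\mathcal W$. Consider the event
\[
\mathcal A:=\Big\{\min_{w\in\mathcal W}\sum_{i=1}^d\big(y(i)-f_w(x(i))\big)^2\le d(v+\delta/2)\Big\}.
\]
For data generated by $F$, its probability tends to $1$, by Chebyshev's inequality. Now let the data be generated by a realization of $G$ outside $\mathcal B$. For each $w$ the summands are independent, and they dominate stochastically $(\beta+\sqrt v\,\xi)^2$, where $\beta$ is Bernoulli with mean $\delta$ and $\xi$ is an independent standard normal variable. This square has mean $v+\delta$. By Cram\'er's bound, the probability of $\mathcal A$ for data generated by $G$ is at most $2\mathrm e^{-cp}+\mathrm e^{Cp-cd}$. For large $\alpha$ this is exponentially small in $p$. The data processing inequality gives $\E\,\Reg(F,\bx)\ge cp$ for large $p$.
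\end{proof}

\begin{proof}[Proof of Lemma \ref{le:odd}]
Since $\rho^{(1)}=0$, the kernel $K^{(2)}(x,x')=\kappa(\langle x,x'\rangle)$ is deterministic, with
\[
\kappa(t)=C_B+C_Wa^{(1)}\sum_{l\ge0}\E\big[c_l(B,\sqrt{C_W})^2\big]t^l,\qquad B\sim\mathcal N(0,C_B).
\]
The function $c_2(\cdot,\sqrt{C_W})$ is a multiple of the second derivative of a Gaussian convolution of $\sigma$. It does not vanish identically, because $\sigma$ is not affine. Hence
\[
\varrho:=\frac{\kappa(-1)-\kappa(0)}{\kappa(1)-\kappa(0)}\in(-1,1].
\]
Choose an odd $n\ge3$ such that $\theta:=\pi(n-1)/n$ satisfies $\cos\theta\le\varrho$, and $\lambda\in[0,1]$ with $\lambda+(1-\lambda)\cos\theta=\varrho$. The unit vectors
\[
u_l:=\big(\sqrt\lambda,\sqrt{1-\lambda}\cos l\theta,\sqrt{1-\lambda}\sin l\theta\big),\qquad l\in\mathbb Z/n\mathbb Z,
\]
form a cycle with $\langle u_l,u_{l+1}\rangle=\varrho$. Run the recursion \eqref{eq:rec} with $K^{(2)}$ replaced by the positive semi-definite matrix
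\[
\kappa(0)+(\kappa(1)-\kappa(0))\,\mathbf 1\{i=i'\}\langle u_l,u_{l'}\rangle,
\]
indexed by $(i,l),(i',l')\in[p]\times\mathbb Z/n\mathbb Z$. Call the outputs $G_{i,l}$. For any $l_1,\ldots,l_p$, the principal submatrix on the indices $(i,l_i),(i,l_i+1)$ equals $K^{(2)}$ on the inputs $e_i,-e_i$. So $(G_{i,l_i},G_{i,l_i+1})_i$ has the law of $(G(e_i),G(-e_i))_i$.

Choose the $l_i$ independently and uniformly. Every odd cycle has an edge with concordant endpoints. Thus, given all the $G_{i,l}$, the $p$ chosen edges are concordant independently, each with probability at least $1/n$. Hoeffding's inequality proves the claim with $\delta=1/(8n)$.
\end{proof}

\section{Illustrations}\label{sec:ex}

The two models considered in \cite{AFT} both have dependent and heavy-tailed weights. As learners they behave differently.

\subsection{Model 1}

Here $V^{(\ell)}_{n_\ell,j}=Y_j^{(\ell)}/n_\ell$, where $Y_j^{(\ell)}$ is the square of a Weibull variable. The limit has $a^{(\ell)}>0$ and $\rho^{(\ell)}=0$. By Theorem~\ref{thm:conv}, at every depth it loses a fixed amount per observation on a perceptron when $d$ is a large multiple of $p$.

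\subsection{Model 2}

Here $V^{(\ell)}_{n_\ell,j}=\pi^2Y_j^{(\ell)}/n_\ell^2$, where $Y_j^{(\ell)}$ is the square of a half-Cauchy variable. This is the horseshoe prior. Its limit has $a^{(\ell)}=0$ and $\rho^{(\ell)}(\dd t)=t^{-3/2}\dd t$, so \eqref{eq:levy} holds.

With the ReLU activation and $L\ge2$, it is asymptotically optimal for the perceptron above, by Theorem~\ref{thm:main}$(c)$. By Theorem~\ref{thm:all}$(i)$, it is also asymptotically optimal on data generated by the limit of Model~1, for arbitrary inputs.

With the softplus activation and $L\ge3$, Theorem~\ref{thm:main}$(a)$ determines its cumulative loss for every isotropic target on spread designs. By \eqref{eq:regret}, its expected loss in excess of a predictor which knows the realization of $F$ equals the mutual information between $F$ and the data, up to $o(d)$. For example, for a scalar Gaussian target with covariance matrix $\mathbf K$ on the design, this loss is $\frac12\E\log\det(\mathbf{Id}_d+\mathbf K/v)+o(d)$, although the network is never told the kernel.

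\appendix

\section{Proof of Proposition \ref{prop:rep}}

We first reduce to a scalar field. Let $\iota$ be a Borel injection of the range space of $F$ into $[0,1]$. The law of $F(x)$ does not depend on $x$, and $\iota$ can be approximated in $L^2$ of this law by Lipschitz functions. So $\iota(F)$ is an isotropic field. Similarly, $F$ is approximated in mean square by Lipschitz functions of $\iota(F)$. We may therefore assume that $F$ is real-valued.

\noindent{\it Step 1: expansion in tensors.} By Schoenberg's theorem \cite{Sch} on positive definite functions on $S$, we have $\E F(x)F(x')=\sum_{k\ge0}\lambda_k\langle x,x'\rangle^k$, with $\lambda_k\ge0$ summable. Hence the map $\bigoplus_k\sqrt{\lambda_k}\,x^{\otimes k}\mapsto F(x)$ extends to a linear isometry $\mathcal J$ on the closed span of these vectors.

This span is weakly closed. Replace $x$ by $tx+\sqrt{1-t^2}\,e$, and let $e$ run through an orthonormal sequence in $x^\perp$. We find that the span contains $\bigoplus_k\sqrt{\lambda_k}\,t^kx^{\otimes k}$ for all $|t|\le1$, and so each $\sqrt{\lambda_k}\,x^{\otimes k}$. Thus $X_k(f):=\mathcal J(\sqrt{\lambda_k}\,\mathrm{sym}f)$ is a bounded linear random functional on $H^{\otimes k}$, where $\mathrm{sym}$ denotes symmetrization, and
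\[
F(x)=\sum_{k\ge0}X_k(x^{\otimes k}).
\]
The family $(X_k\circ U^{\otimes k})_k$ is obtained in the same way from $F\circ U$, so it has the law of $(X_k)_k$. The series converges in mean square, uniformly in $x$. It is therefore enough to treat its partial sum $F_K$ over $k\le K$, where $K\ge1$.

\noindent{\it Step 2: reduction to a single functional.} Set $n:=2K+1$, $X_0':=2+\tanh X_0$ and $X_k':=X_k$ for $k\ge1$. Let $g$ be an independent isonormal process on $H$, and let $g^{\diamond j}$ be its multiple Wiener--It\^o integral on $H^{\otimes j}$. The functional
\[
Y:=\sum_{k=0}^KX_k'\otimes g^{\diamond(n-k)}
\]
on $H^{\otimes n}$ satisfies the assumptions of Section~\ref{ss:rot}. Call a random variable \emph{determined} if it is almost surely a measurable function of $Y$. The law of $((X_k)_k,g)$ is invariant, so a determined variable remains so after a rotation. We claim that $F_K(x)$ is determined.

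In an orthonormal basis, and for distinct indices,
\[
Y(i_1,\ldots,i_n)=\sum_{k=0}^KX_k'(i_1,\ldots,i_k)\,g_{i_{k+1}}\cdots g_{i_n}.
\]
In particular, $Y(1,\ldots,n-1,i)=Zg_i$ for $i\ge n$. Given the $X_k$, the factor $Z$ is a non-zero polynomial in $g_1,\ldots,g_{n-1}$, so $Z\ne0$ almost surely. By the law of large numbers $|Z|$ is determined, and hence so is $\epsilon g_i$ for $i\ge n$, where $\epsilon:=\mathrm{sign}\,Z$.

Fix $0\le k\le K$ and distinct $i_1,\ldots,i_k$. Let $I_1,I_2,\ldots$ be disjoint $(n-k)$-tuples of distinct further indices, all at least $n$. As $M\to\infty$, we have in mean square
\begin{equation}\label{eq:recover}
\frac1M\sum_{q=1}^MY(i_1,\ldots,i_k,I_q)\prod_{i\in I_q}g_i\longrightarrow\sum_{l=0}^kX_l'(i_1,\ldots,i_l)\,g_{i_{l+1}}\cdots g_{i_k}.
\end{equation}
Indeed, the terms of $Y$ with $l\le k$ are multiplied by $\prod_{i\in I_q}g_i^2$, whose average tends to $1$. The terms with $l>k$ are orthogonal for different $q$, and have bounded second moments.

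Since $n$ is odd, the case $k=0$ of \eqref{eq:recover} shows that $\epsilon X_0'$ is determined. As $X_0'>0$, so are $\epsilon$, $X_0$ and $g_i$ for $i\ge n$. By rotation, every $g_i$ is determined. Induction on $k$ in \eqref{eq:recover}, followed by a rotation, shows that $X_k(u_1\otimes\cdots\otimes u_k)$ is determined for all orthonormal $u_1,\ldots,u_k$.

Now let $x\in S$. The matrix $\mathbf{Id}_k-k^{-1}1_k1_k^\top$ is positive semi-definite. So there are orthonormal vectors $u_i=k^{-1/2}x+z_i$ with the $z_i$ in any prescribed $k$-dimensional subspace of $x^\perp$. Along a sequence of mutually orthogonal such subspaces, $u_1\otimes\cdots\otimes u_k$ converges weakly to $k^{-k/2}x^{\otimes k}$. The square-integrable determined variables form a weakly closed subspace. Hence $X_k(x^{\otimes k})$ is determined, and the claim is proved.

\noindent{\it Step 3: localization.} Represent $Y$ as in \eqref{eq:kall}. Regard $\eta=(\eta_k)_k$ as one isonormal process on $\bigoplus_kH\otimes H^{\otimes k}$, on which an orthogonal $U$ acts as $\widehat U:=\bigoplus_k\mathrm{Id}\otimes U^{\otimes k}$. Fix $e\in S$. By Step~2, $F_K(e)$ is a measurable function of $Y$. By invariance, $F_K(Ue)$ is the same function of $Y\circ U^{\otimes n}$. So there is a measurable $\Xi$ such that, for every $U$,
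\begin{equation}\label{eq:equi}
F_K(Ue)=\Xi(\alpha,\eta\circ\widehat U)\quad\text{a.s.}
\end{equation}
Choose orthogonal operators $U_q$ which fix $e$ and converge weakly to the projection onto $e$. Then $\widehat U_q$ converges weakly to the projection $\widehat P$ onto $\bigoplus_kH\otimes e^{\otimes k}$. It follows that
\[
\Xi(\alpha,\eta\circ\widehat U_q)\longrightarrow\E\big[\Xi(\alpha,\eta)\,\big|\,\alpha,\eta\circ\widehat P\big]\qquad\text{weakly in $L^2$.}
\]
Indeed, this is immediate when $\Xi$ is replaced by the product of a bounded function of $\alpha$ and an exponential $\exp(\eta(f)-\|f\|^2/2)$, and such products span a dense subspace.

By \eqref{eq:equi}, the left-hand side equals $F_K(e)$ for every $q$. So $F_K(e)$ is a function of $\alpha$ and $\eta\circ\widehat P$. Let $(e_i)$ be an orthonormal basis of $H$. Using \eqref{eq:equi} again, we obtain one measurable function $\Phi_\infty$ such that, for every $x\in S$,
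\[
F_K(x)=\Phi_\infty\big(\alpha,(\eta_k(e_i\otimes x^{\otimes k}))_{k\in[n],\,i\ge1}\big)\quad\text{a.s.}
\]
The fields $x\mapsto\eta_k(e_i\otimes x^{\otimes k})$ are independent pure fields, and $\alpha$ may be realized as a Borel function of an independent standard normal variable $Y_0$. The joint law of the arguments does not depend on $x$. Approximating $\Phi_\infty$ in $L^2$ of this law, by a Lipschitz function of $Y_0$ and of finitely many of the other arguments, completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ACE} S. Agapiou, I. Castillo and P. Egels, Leveraging tails for adaptation, arXiv:2606.20480 (2026).

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AFT} N. Apollonio, G. Franzina and G. L. Torrisi, Posterior Bayesian neural networks with dependent weights, arXiv:2507.22095 (2025).

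\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a, Optimal errors and phase transitions in high-dimensional generalized linear models, \emph{Proc. Natl. Acad. Sci. USA} 116 (2019), 5451--5460.

\bibitem{Barron} A. R. Barron, Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems, in \emph{Bayesian Statistics 6}, Oxford University Press, 1999, 27--52.

\bibitem{BT} A. Basteri and D. Trevisan, Quantitative Gaussian approximation of randomly initialized deep neural networks, \emph{Mach. Learn.} 113 (2024).

\bibitem{CTB} F. Camilli, D. Tieplova and J. Barbier, Fundamental limits of overparametrized shallow neural networks for supervised learning, arXiv:2307.05635 (2023).

\bibitem{CE} I. Castillo and P. Egels, Posterior and variational inference for deep neural networks with heavy-tailed weights, arXiv:2406.03369 (2024).

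\bibitem{EMS} R. Eldan, D. Mikulincer and T. Schramm, Non-asymptotic approximations of neural networks by Gaussian processes, in \emph{Conference on Learning Theory}, 2021.

\bibitem{FHMNP} S. Favaro, B. Hanin, D. Marinucci, I. Nourdin and G. Peccati, Quantitative CLTs in deep neural networks, \emph{Probab. Theory Related Fields} 191 (2025).

\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, Linearized two-layers neural networks in high dimension, \emph{Ann. Statist.} 49 (2021), 1029--1054.

\bibitem{Hornik} K. Hornik, Approximation capabilities of multilayer feedforward networks, \emph{Neural Networks} 4 (1991), 251--257.

\bibitem{K95} O. Kallenberg, Random arrays and functionals with multivariate rotational symmetries, \emph{Probab. Theory Related Fields} 103 (1995), 91--141.

\bibitem{K05} O. Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles}, Springer, 2005.

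\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, \emph{Geom. Funct. Anal.} 25 (2015), 256--306.

\bibitem{LAJLYC} H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang and F. Caron, Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility, \emph{J. Mach. Learn. Res.} 24 (2023).

\bibitem{LB} J. Lor\'ia and A. Bhadra, Posterior inference on shallow infinitely wide Bayesian neural networks under weights with unbounded variance, arXiv:2305.10664 (2023).

\bibitem{Lub} D. S. Lubinsky, A survey of weighted polynomial approximation with exponential weights, \emph{Surv. Approx. Theory} 3 (2007), 1--105.

\bibitem{MP} V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP neural networks, \emph{Neurocomputing} 25 (1999), 81--91.

\bibitem{Mik} D. Mikulincer, A CLT in Stein's distance for generalized Wishart moments and higher-order tensors, \emph{Int. Math. Res. Not.} (2022).

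\bibitem{Neal} R. M. Neal, \emph{Bayesian Learning for Neural Networks}, Springer, 1996.

\bibitem{NB} M.-T. Nguyen and J. Barbier, Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks, arXiv:2605.10395 (2026).

\bibitem{PS} R. T. Powers and E. St\o rmer, Free states of the canonical anticommutation relations, \emph{Comm. Math. Phys.} 16 (1970), 1--33.

\bibitem{Sch} I. J. Schoenberg, Positive definite functions on spheres, \emph{Duke Math. J.} 9 (1942), 96--108.

\end{thebibliography}

\end{document}
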